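# The Coordination Range Needed to Track Correlated Equilibria in Slowly Varying Sensor Activation Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regret-based filters bring the time average of play in a sensor activation game close to the correlated equilibria. We ask what is needed for the distribution of the joint action to be an $\varepsilon$-correlated equilibrium at each instant, given the history up to $T$ slots earlier. Messages travel one hop per slot, so $T$ limits the range over which sensors can correlate their actions. We treat two-action games on networks of any size with volume doubling dimension at most $D$. The utilities drift slowly, at a rate that may depend on $\varepsilon$, $D$ and the degree bound, but not on the network size. With no degree bound, the least sufficient range is $\Theta(D/\varepsilon)$, for $D\ge7$ and small $\varepsilon$. With degree at most $\Delta$, range $C^\Delta D^5\log^{12}(D/\varepsilon)$ suffices, if sensors know the graph and have unlimited messages and computation. For fixed $\Delta$ and $D$, this improves exponentially on the accuracy obtained by electing local leaders to share a random signal. Some correlation is necessary: Nash equilibria cannot be tracked in this sense, even on bounded-degree networks deployed in the plane.

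**Index Terms**—Correlated equilibrium, decentralized sensor activation, graphical game, local algorithm, regret matching, tracking.

## I. INTRODUCTION

In an unattended sensor network, each node repeatedly decides whether to sleep or to be active, and the value of being active depends on what nearby nodes do. Krishnamurthy, Maskery and Yin [1] model this as a game and equip each sensor with an adaptive form of regret matching [2]. They aim at correlated equilibrium [3] because it allows coordination and appears attainable by scalable, decentralized rules. Their analysis, like its continuation in [4], concerns the time average of play.

An intruder, however, meets the network at a particular time, and a time average says little about that moment. Moreover, coordination requires shared randomness, which a decentralized network must generate and distribute itself.

This paper asks: *over what distance must sensors coordinate if the network is to be in correlated equilibrium at every instant?* We require the joint action, conditioned on the history up to $T$ slots earlier, to satisfy each sensor's equilibrium inequalities within $\varepsilon$. We call $T$ the coordination range. The case $T=1$ is Nash equilibrium.

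Our results concern two-action games on networks of arbitrary size and dimension at most $D$. The utilities drift slowly, at a rate independent of the network size.

- A regret filter with a locally shared random delay needs range $O(D/\varepsilon)$ at any sensor density (Theorem 3.2).
- For $D\ge7$ and small $\varepsilon$, no algorithm does better on all such networks (Theorem 3.3). The lower bound uses degree $O(\varepsilon^{-2})$ and utilities that decrease with the activity of other sensors. It holds however slowly the target moves.
- For degree at most $\Delta$, range $C^\Delta D^5\log^{12}(D/\varepsilon)$ suffices (Theorem 4.1). This is our main contribution. The algorithm uses knowledge of the graph, exchanges utilities and is not computationally efficient. It establishes what locality permits.

Why is the last result unexpected? The natural way to correlate sensors is to let neighbors share a random signal. But two unbiased bits at distance $2T$ are independent, so along a shortest path between them some pair of neighbors disagrees with probability at least $1/(4T)$. A scheme that pays a constant for each disagreement therefore has error of order at least $1/T$. In dense networks this loss cannot be avoided. In bounded-degree networks it can be almost entirely recovered.

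Why not install a common seed before deployment? The model allows this. The seed is part of the history, however, so it supplies no correlation once the history is known, whether to a sensor or to an observant intruder.

The closest earlier work is by Hutchcroft, Rospuskova and Tamuz [5], refined by Peretz and Kraizberg [6]. They relate efficient local play in a pure coordination game to amenability of the network. There, agreement is the objective. Here the game is arbitrary, and only the equilibrium inequalities are required. Hirvonen et al. [7] derive locality lower bounds for exact pure Nash equilibria of graphical games. Kakade et al. [8] study the representation and centralized computation of correlated equilibria in such games. Balliu et al. [9] separate shared from private randomness for locally checkable problems. We know of no published bounds on the tradeoff studied here. Borrowed techniques are credited where they are used.

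Section II gives the model and the delayed filter. Section III states the main theorem and proves the bounds of order $D/\varepsilon$. Section IV treats bounded degree, and Section V concludes. The Appendix constructs the graphs used in the lower bound.

## II. DECENTRALIZED ACTIVATION WITH LOCAL COORDINATION

Throughout, $\log$ has base 2, $\operatorname{clip}$ is truncation to $[-1,1]$, and $c,C$ denote positive absolute constants.

### A. Network Model and Activation Utility

The network is a finite graph on a set $V$ of sensors, with hop distance $d$ and balls $B(v,r)$. It has *dimension at most $D$*, where $D\ge1$, if
$$|B(v,2r)|\le2^D|B(v,r)|\qquad\text{for all }v\text{ and all integers }r\ge1 .$$
A planar grid with equally many sensors at each site has bounded dimension, whatever its size and density.

Sensor $v$ chooses $x_v=0$ (sleep) or $x_v=1$ (active). Its utility in slot $n$ is $x_vg_{v,n}(x)$, where the *gain* $g_{v,n}\in[-1,1]$ depends only on the actions of the neighbors of $v$. The *drift* is at most $\rho$ if $\|g_{v,n+1}-g_{v,n}\|_\infty\le\rho$ for all $v,n$.

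We extend gains multilinearly to mixed profiles $z\in[0,1]^V$ and define the regret vector
$$r_{v,n}(z)=(r^0_{v,n},r^1_{v,n})(z)=\big(-z_v\,g_{v,n}(z),\ (1-z_v)\,g_{v,n}(z)\big).$$
A distribution of joint actions is an $\varepsilon$-*correlated equilibrium* if all expected regrets are at most $\varepsilon$. We omit $n$ when the game is fixed.

### B. What Is Tracking at Every Instant?

In slot $n\ge1$, each sensor learns its own gain function, draws fresh private random variables and chooses its action $X_{v,n}$. It then sends arbitrary messages to its neighbors. Sensors may know the graph and may hold a common seed. Thus $X_{v,n}$ can depend on the gain and the draws of sensor $u$ in slot $n'$ exactly when $d(u,v)\le n-n'$.

Fix the sequence of gains. Let $\mathcal F_n$ be generated by the common seed and all draws up to slot $n$. If the gains are random, we condition on their whole sequence as well.

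*Definition 2.1:* The error at range $T$ in slot $n$ is
$$\mathrm{Err}_n^T=\max_{v\in V,\ a\in\{0,1\}}\Big(\mathbb E\big[r^a_{v,n}(X_n)\mid\mathcal F_{n-T}\big]\Big)^+ .$$
Let $T^*(\Delta,D,\varepsilon)$ be the least $T$ for which there are $\rho>0$ and $n_0$ with the following property. Every network of degree at most $\Delta$ and dimension at most $D$ has an algorithm such that $\mathbb E\,\mathrm{Err}_n^T\le\varepsilon$ for all $n\ge n_0$ and all gain sequences of drift at most $\rho$.

Neither $\rho$ nor $n_0$ may depend on the number of sensors. Given $\mathcal F_{n-T}$, the action $X_{v,n}$ is a function of independent draws made in $B(v,T-1)$.

### C. A Regret Filter With a Random Delay

We need a random partition of the network. The following is a variant of the padded decompositions of [10], [11].

*Lemma 2.1:* Let the network have dimension at most $D$, and let $t\ge1$ be an integer. Put
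$$\kappa(d)=(e^{\eta(t-d)}-1)^+,\qquad \eta=2(D+1)(\ln2)/t .$$
Each sensor $u$ draws an independent unit exponential $E_u$. The *leader* of $v$ is the $u$ that minimizes $E_u/\kappa(d(v,u))$. Then the leader lies in $B(v,t-1)$, and for every integer $r\ge1$,
$$\mathbb P\big(\text{the sensors of }B(v,r)\text{ do not all have the same leader}\big)\le12Dr/t .$$

We call this a *$t$-partition*. A *cell* is the set of all sensors with a given leader.

*Proof:* The first claim holds because $\kappa(d)>0$ exactly when $d<t$. Put $\kappa^\pm(u)=\kappa(d(v,u)\mp r)$. If $E_u/\kappa^-(u)<E_{u'}/\kappa^+(u')$ for all $u'\ne u$, then $u$ leads the whole ball. These events are disjoint and have probabilities at least $\kappa^-(u)/\sum\kappa^+$. Moreover,
$$\kappa^+(u)-\kappa^-(u)\le2\eta r\,(\kappa^+(u)+1)\,\mathbf 1\{d(v,u)<t+r\}.$$
The failure probability is therefore at most $2\eta r\,(1+|B(v,t+r-1)|/\sum\kappa^+)$.

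On the ball of radius $\lceil(t+r-1)/2\rceil$ we have $\kappa^+\ge e^{\eta t/2}-1\ge2^D$. Doubling gives $\sum\kappa^+\ge|B(v,t+r-1)|$. Finally, $4\eta r\le12Dr/t$. ∎

*Algorithm 2.1: Delayed Regret Filter:* The parameters are $T$ and a step size $\mu\in(0,1)$. Sensor $v$ starts with $\theta_{v,0}=0\in\mathbb R^2$ and $y_{v,n}=0$ for $n\le0$. In slot $n$:

1) *Virtual action:* Set
$$y_{v,n}=\frac{(\theta^1_{v,n-1})^+}{(\theta^0_{v,n-1})^++(\theta^1_{v,n-1})^+},$$
with $0/0=1/2$.

2) *Real action:* If $n<T$, sleep. Otherwise activate with probability $y_{v,n-\tau}$, where $\tau$ is the delay drawn by the leader of $v$ in a $T$-partition. The exponentials and delays for slot $n$ are drawn independently in slot $n-T+1$, with $\mathbb P(\tau=j)=\mu(1-\mu)^j$ for $j\ge0$.

3) *Regret update:* Exchange virtual actions with the neighbors and set $\theta_{v,n}=(1-\mu)\theta_{v,n-1}+\mu\,r_{v,n}(y_n)$.

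*Discussion of Algorithm 2.1:* A delay common to all sensors would turn the discounted average of virtual play, the kind of average studied in [1], into the distribution of the current action. The algorithm shares the delay only within cells. Since $\kappa$ is nonincreasing, a sensor needs only the smallest exponential in each ball around it and the accompanying delay. It obtains these by passing running minima. No utilities are transmitted.

## III. ANALYSIS OF THE COORDINATION RANGE

### A. Main Result

*Theorem 3.1:* There are absolute constants $c,C,\varepsilon_0,\Delta_0>0$ such that, for $D\ge7$, $\Delta_0\le\Delta\le\infty$ and $0<\varepsilon\le\varepsilon_0$,
$$cD\min\{1/\varepsilon,\sqrt\Delta\}\ \le\ T^*(\Delta,D,\varepsilon)\ \le\ \min\big\{CD/\varepsilon,\ C^\Delta D^5\log^{12}(D/\varepsilon)\big\}.$$

*Interpretation of Theorem 3.1:* There are two regimes. If $\Delta\ge\varepsilon^{-2}$, the range is exactly of order $D/\varepsilon$, and Algorithm 2.1 is optimal. If $\Delta$ and $D$ are fixed, the range is polylogarithmic in $1/\varepsilon$. Equivalently, the best worst-case error at large range $T$ is of order $D/T$ without a degree bound, and at most $\exp(-c_{\Delta,D}T^{1/12})$ with one.

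*Proof:* The first upper bound follows from Theorem 3.2 with $T=\lceil96D/\varepsilon\rceil$, $\mu=\varepsilon^2/16$ and $\rho=\varepsilon\mu/4$. The second follows from Theorem 4.1 with $\rho=\varepsilon/(5R)$. For suitable constants, any $T\le cD\min\{1/\varepsilon,\sqrt\Delta\}$ gives degree at most $\Delta$ and error greater than $\varepsilon$ in Theorem 3.3, for every $\rho$. This proves the lower bound. ∎

### B. Tracking Analysis of Algorithm 2.1

*Theorem 3.2:* Suppose the dimension is at most $D$ and the drift is at most $\rho$. For all $n\ge T$, Algorithm 2.1 satisfies
$$\mathrm{Err}_n^T\le24D/T+\sqrt\mu+\rho/\mu+(1-\mu)^n .$$

*Proof:* Step 1 makes $\theta_{v,n-1}^+$ orthogonal to $r_{v,n}(y_n)$, as in [2]. Hence
$$\|\theta_{v,n}^+\|_2^2\le(1-\mu)^2\|\theta_{v,n-1}^+\|_2^2+\mu^2,$$
and induction gives $\|\theta_{v,n}^+\|_2\le\sqrt\mu$.

The virtual actions are deterministic, and the draws used in Step 2 are independent of $\mathcal F_{n-T}$. If all neighbors of $v$ used the delay of $v$, its expected regret for action $a$ would be at most
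$$\sum_{j<n}\mu(1-\mu)^jr^a_{v,n}(y_{n-j})+(1-\mu)^n\le\theta^a_{v,n}+\rho/\mu+(1-\mu)^n .$$
By Lemma 2.1, they fail to do so with probability at most $12D/T$. On that event the regret changes by at most 2. ∎

### C. A Lower Bound for Arbitrarily Slow Targets

*Theorem 3.3:* Let $D\ge7$, $T\ge1$ and $0<\rho\le1$, and put $h_*=\min\{1,D/T\}$. There are a network of dimension at most $D$ and degree at most $C/h_*^2$, and gains of drift at most $\rho$ driven by a finite Markov chain, such that:

1) each gain is nonincreasing in the activity of every other sensor;
2) every algorithm has $\mathbb E\,\mathrm{Err}_n^T\ge ch_*$ on a set of slots of density at least $1/2$.

For $D=7$, the network consists of sensors placed at the points of a planar grid, with radio range one.

The proof uses layers that each restore a bit, in the spirit of von Neumann [12]. Each layer is a copy of the following graph, constructed in the Appendix.

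*Lemma 3.1:* There is an absolute constant $c_0\in(0,1]$ such that, for all $D\ge7$ and $T\ge1$, some bipartite graph $H$ with $M$ vertices and degree at most 3 has these properties, with $h=c_0h_*$.

i) Every set $U$ of at most $M/2$ vertices has at least $h|U|$ outgoing edges.

ii) Every ball of radius $2T$ has at most $M/8$ vertices.

iii) The Cartesian product of $H$ with any path has dimension at most $D$.

For $D=7$, the graph $H$ is a path.

*Proof of Theorem 3.3:*

*The network.* Put $P=\lceil1/\rho\rceil$. The sites are the vertices $(i,j)$ of the product of $H$ with the path $0,1,\dots,2P$. We call $j$ the layer. Each site holds $m=\lceil36864/h^2\rceil$ sensors, and sensors at equal or adjacent sites are neighbors. The degree is less than $6m$, and the dimension is at most $D$.

*The gains.* Color the sites properly by $\chi=\pm1$. For a sensor $v$ at $(i,j)$, define its spin $s_v=\chi(i,j)(2x_v-1)$. Let $s_{ij}$ be the mean spin at that site, and put $\phi(t)=\operatorname{clip}(96t/h)$. The gain of $v$ is $\chi(i,j)f_v$, where
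$$f_v=\begin{cases}\zeta_n,&j=0,\\[2pt] \displaystyle\frac14\sum_{i'\sim i}\phi\Big(s_{i'j}-s_{ij}+\frac{s_v}m\Big)+\frac h8\,s_{i,j-1},&j\ge1.\end{cases}$$
This gain lies in $[-1,1]$ and does not depend on $x_v$. It satisfies 1), because $\phi$ is odd and nondecreasing and adjacent sites have opposite colors.

The target signal is $\zeta_n=b\operatorname{dist}(n,2P\mathbb Z)/P$. The sign $b$ is redrawn uniformly at each multiple of $2P$. The pair $(n\bmod 2P,\,b)$ is a finite Markov chain, and the drift is at most $\rho$. In at least half of each period, $|\zeta_n|\ge1/2$. Fix such an $n$.

*One layer restores the sign.* Condition on $\mathcal F_{n-T}$ and on the gains, and suppose that $\mathrm{Err}_n^T\le h/256$. Let $u_{ij}$ be the fraction of sensors at $(i,j)$ whose spin differs from $b$. Put $\bar u_j=M^{-1}\sum_iu_{ij}$ and $p_j=\mathbb E\bar u_j$.

The regret of $v$ for the action with spin $b$ is $b\,\mathbf 1\{s_v\ne b\}f_v$. In layer 0 this gives $p_0\le h/128\le1/4$.

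For $j\ge1$, average this regret over layer $j$. Dropping $s_v/m$ from $f_v$ costs at most $72/(hm)\le h/512$. Each edge $ii'$ then contributes $\frac14t\phi(2t)$ to the sum over sites, where $t=u_{ij}-u_{i'j}$. We have $t\phi(2t)\ge|t|-h/192$, and there are at most $3M/2$ edges. Consequently
$$\frac h{128}\ \ge\ \frac1M\,\mathbb E\Big[\frac14\sum_{ii'\in E(H)}|u_{ij}-u_{i'j}|+\frac h8\sum_iu_{ij}(1-2u_{i,j-1})\Big].\tag{1}$$

Applying i) to the level sets above and below a median gives
$$\sum_{ii'}|u_{ij}-u_{i'j}|\ge\frac h2\sum_i|u_{ij}-\bar u_j|.$$
Since $0\le u_{i,j-1}\le1$, we also have
$$\sum_iu_{ij}u_{i,j-1}\le M\bar u_j\bar u_{j-1}+\frac12\sum_i|u_{ij}-\bar u_j|.$$
Substituting both bounds into (1) yields $\mathbb E[\bar u_j(1-2\bar u_{j-1})]\le1/16$.

The variables $u_{ij}$ and $u_{i',j-1}$ are independent when $d_H(i,i')>2T$. Property ii) therefore gives $\mathbb E[\bar u_j\bar u_{j-1}]\le p_j(p_{j-1}+1/8)$. Thus
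$$p_j(3/4-2p_{j-1})\le1/16,$$
and induction gives $p_j\le1/4$ in every layer.

*The last layer cannot know the sign.* Now remove the conditioning. Layer $2P$ receives information about $\zeta$ only up to slot $n-2P$. Its actions are independent of the current $b$, so $\mathbb E\bar u_{2P}=1/2$. Hence the event $\mathrm{Err}_n^T\le h/256$ has probability at most $2/3$, and $\mathbb E\,\mathrm{Err}_n^T\ge h/768$. ∎

Taking $T=1$ and $D=7$ shows that approximate Nash equilibria cannot be tracked on bounded-degree networks in the plane. Like the definition of equilibrium, this lower bound concerns the worst sensor.

## IV. POLYLOGARITHMIC RANGE IN BOUNDED-DEGREE NETWORKS

*Theorem 4.1:* Let $1\le\Delta<\infty$, $D\ge1$ and $0<\varepsilon\le1/2$. There are integers
$$T\le C^\Delta D^5\log^{12}(D/\varepsilon),\qquad R\le\exp\big(C\log^2(D/\varepsilon)\big)$$
with the following property. On every network of degree at most $\Delta$ and dimension at most $D$, under drift at most $\rho$, Algorithm 4.1 below satisfies
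$$\mathrm{Err}_n^T\le\tfrac45\varepsilon+\rho R\qquad\text{for all }n>\max\{R,T\}.$$

*Interpretation of Theorem 4.1:* Utilities are communicated over distance $R$, but random variables only over the much shorter distance $T$.

The proof views a weighting of the equilibrium inequalities as a test chosen by an adversary. Sensors that know the conditional expectation of a random test can pass it on average. We let this information vary gradually near cell boundaries. The cost of the variation is bounded by local coefficients of the weighted regret, and in bounded degree small local correlations earn back that cost. The minimax theorem then converts this response to tests into an actual distribution of play.

### A. Weighted Regret and Parameters

Fix a game $g$, and let $\operatorname{supp}g=\{v:g_v\not\equiv0\}$. For positive weights $w_v=(w_v^0,w_v^1)$, write $|w_v|=w_v^0+w_v^1$ and
$$W_w(z)=\sum_v\langle w_v,r_v(z)\rangle=\sum_v(w_v^1-|w_v|z_v)\,g_v(z).$$
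The profile $x(w)_v=w_v^1/|w_v|$ satisfies
$$W_w(x(w))=0.\tag{2}$$
This identity underlies the existence proofs of [13], [14].

Let $\mathcal S$ be the family of nonempty subsets of balls $B(v,1)$. Choose an *anchor* $a_S\in S$ for each $S\in\mathcal S$, and write $\partial_S=\prod_{u\in S}\partial/\partial z_u$. Multilinearity gives
$$W_w(z')=W_w(z)+\sum_{S\in\mathcal S}\partial_SW_w(z)\prod_{u\in S}(z'_u-z_u).\tag{3}$$
Define
$$\sigma_S(z)=\prod_{u\in S}z_u(1-z_u),\qquad H_S(w,z)=\sigma_S(z)\,\partial_SW_w(z).$$
The coefficient $H_S$ is linear in $w$. It involves $w$ and $g$ only on $B(a_S,1)$, and $z$ only on $B(a_S,2)$.

Choose parameters in the following order.

- $\delta=\varepsilon/10$, $k=\lceil\log(4/\delta)\rceil$ and $K=256^{\Delta+1}$.
- $R_k=3$. For $j=k,\dots,1$, put $t_j=\lceil12DkR_j/\delta\rceil$ and $R_{j-1}=3+2t_j$.
- $\gamma=\delta/((\Delta+1)(2R_0)^D)$ and $\alpha=\delta\gamma$. Doubling gives $\gamma|B(v,R_0)|\le\delta$.
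- $\Lambda=C_0^\Delta/(\gamma\alpha)$, with the absolute constant $C_0$ specified after (7), and $N=\lceil64\Lambda/\delta\rceil$.
- $L$ is the least integer with $2k(\Delta+1)^3\Lambda N(8/9)^L\le\delta/4$.
- $\beta=1/(32K^4k^4L^3)$ and $t_0=\lceil12D(L+9)/\beta\rceil$.

Set $R=R_0+1$ and $T=t_0+L+11$. Then
$$\log R=O(\log^2(D/\varepsilon)),\qquad L=O(\Delta+D\log^2(D/\varepsilon)),\qquad T=O(K^4Dk^4L^4),$$
which gives the stated bounds.

### B. An Ideal Process

We first define a process that uses global randomness. Its inputs are $g$ and an *array* $A=(A[i])_{i\in\mathbb Z_N^k}$ of weights, with $A[i]\in(\{\gamma,1\}^2)^V$. The entry $A[0]$ will play the role of the test.

*1) Signals.* Draw independent bits $\xi_{j,s,i}$ for $1\le j\le k$, $1\le s\le L$ and $i\in\mathbb Z_N$. Their mean is $2/3$ if $i=0$ and $1/3$ otherwise. For $0\le s\le L$, let $p^j_s$ be the probability vector
$$p^j_s(i)\ \propto\ 4^{\,\xi_{j,1,i}+\dots+\xi_{j,s,i}}.$$
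For a *level* $f\in\{0,\dots,L\}^k$, define
$$w^f=\sum_{i\in\mathbb Z_N^k}\Big(\prod_jp^j_{f_j}(i_j)\Big)A[i],\qquad x^f=x(w^f).$$
Let $f^+$ be the level with coordinates $\min\{f_j+2,L\}$.

One step in $s$ changes each $p^j_s(i)$ by a factor of at most 4. It therefore changes the odds of $x^f_u$ by a factor of at most 16, and so
$$|x^{f'}_u-x^f_u|\le16^{\|f'-f\|_1}\,x^f_u(1-x^f_u).\tag{4}$$
Also, $1-p^j_L(0)\le\sum_{i\ne0}(p^j_L(i)/p^j_L(0))^{1/2}$. Each summand has mean $(\frac43\cdot\frac23)^L$, so
$$\mathbb E[1-p^j_L(0)]\le N(8/9)^L.\tag{5}$$

*2) Levels.* Draw $\ell=(\ell_1,\dots,\ell_k)$ with independent coordinates. Each equals 0 with probability $1-1/k$, and equals each of $1,\dots,L$ with probability $1/(kL)$. Write $q(f)=\mathbb P(\ell=f)$.

Draw $k$ independent $t_0$-partitions. Let $d_j(u)$ be the distance from $u$ to the complement of its cell in partition $j$, taken to be infinite if that complement is empty. Put
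$$e_j(u)=\max\big\{\ell_j,\ \min\{L,\ L+6-d_j(u)\}\big\},\qquad y_u=x^{e(u)}_u .$$
Each $e_j$ changes by at most 1 along an edge.

Let $Z_j(v)=\mathbf 1\{d_j(v)<L+9\}$. By Lemma 2.1,
$$\mathbb P(Z_j(v)=1)\le\beta,\qquad\text{and}\qquad Z_j(v)=0\ \Longrightarrow\ e_j\equiv\ell_j\text{ on }B(v,3).\tag{6}$$

*3) Local correlation.* Two sets in $\mathcal S$ *conflict* if some ball $B(v,1)$ meets both. A set conflicts with at most $(\Delta+1)^42^\Delta\le K$ sets, including itself. Give the sets independent uniform priorities. A set *fires* if it has the smallest priority among those it conflicts with. Its firing probability satisfies $\varphi_S\ge1/K$.

Put
$$b_S=\operatorname{clip}\big(H_S(w^{e(a_S)^+},y)/\alpha\big).$$
If $S$ fires, draw signs $(\chi_u)_{u\in S}$ with probabilities $2^{-|S|}(1-b_S\prod_{u\in S}\chi_u)$. Set $z_u=y_u+\chi_uy_u(1-y_u)$ for $u\in S$, and $z_u=y_u$ outside the fired sets. Finally, sensors activate independently with probabilities $z_u$. This step adapts the idea behind Håstad's advantage over a random assignment in bounded-occurrence constraint satisfaction [15].

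A ball $B(v,1)$ meets at most one fired set, and the signs on any proper subset of a fired set are uniform. Averaging over Step 3, the regret vector of $v$ is therefore
$$\bar r_v=r_v(y)-\sum_{\emptyset\ne S\subseteq B(v,1)}\varphi_S\,b_S\,\sigma_S(y)\,\partial_Sr_v(y).\tag{7}$$

Formula (7) involves $g$ and $A$ only on $B(v,3)$. The weights in it lie in $[\gamma,1]^2$, where the map $w\mapsto x(w)$ is $(1/\gamma)$-Lipschitz. The polynomials in (7) and in $H_S$ have values and Lipschitz constants $2^{O(\Delta)}$. Hence, for a suitable absolute $C_0$, the vector $\bar r_v$ is a $\Lambda$-Lipschitz function of the weights $w_u^{e(u)}$ and $w_u^{e(a_S)^+}$ that appear in it. All norms here are maximum norms.

### C. The Ideal Process Passes Shift-Invariant Tests

A random array is *invariant* if its law is unchanged by translations of the index group. It is always taken independent of the draws in Section IV-B.

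*Lemma 4.1:* If $A$ is invariant and $F$ is a function of $(w^{f'})_{f'\le f}$, then $\mathbb E[F\,A[0]]=\mathbb E[F\,w^f]$.

*Proof:* Let $I$ be uniform on $\mathbb Z_N^k$ and independent of everything else. Put $A'[i]=A[i-I]$ and $\xi'_{j,s,i}=\xi_{j,s,i-I_j}$. By invariance, $A'$ is independent of $(I,\xi')$. Computing the weights $w^{f'}$ from $(A',\xi')$ gives the same values as before, and $A[0]=A'[I]$.

Condition on $A'$ and on the bits $\xi'_{j,s,i}$ with $s\le f_j$. This determines $F$. By Bayes' rule, the conditional probability of $I=i$ is proportional to $\prod_j\prod_{s\le f_j}4^{\xi'_{j,s,i_j}}$. The conditional mean of $A'[I]$ is thus $w^f$. ∎

*Lemma 4.2:* For every game and every invariant $A$,
$$\mathbb E\sum_v\langle A_v[0],\bar r_v\rangle\ \le\ \delta\,\mathbb E\sum_{v\in\operatorname{supp}g}|A_v[0]| .$$

*Proof:* Write $w=A[0]$. By (7), the left side equals
$$\mathbb EW_w(y)-\sum_S\varphi_S\,\mathbb E[b_SH_S(w,y)].$$
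We compare both terms with
$$\mathcal M=\sum_S\sum_fq(f)\,m_S(f),\qquad\text{where}\quad m_S(f)=\mathbb E\big|H_S(w^{f^+},x^f)\big| .$$

*The gain from local correlation.* Condition on $\ell$ and the partitions. On $B(a_S,2)$ we have $e(u)\le e(a_S)^+$. Lemma 4.1 therefore lets us replace $w$ by $w^{e(a_S)^+}$ in $\mathbb E[b_SH_S(w,y)]$. The resulting product has the form $t\operatorname{clip}(t/\alpha)$, which is at least $(|t|-\alpha)^+$.

With probability at least $1-k\beta\ge1/2$, all $Z_j(a_S)$ vanish. This event is independent of $\ell$, and on it $e\equiv\ell$ near $a_S$. The coefficient $H_S$ vanishes identically for all but $K|\operatorname{supp}g|$ sets. Using $\varphi_S\ge1/K$, we obtain
$$\sum_S\varphi_S\,\mathbb E[b_SH_S(w,y)]\ \ge\ \frac{\mathcal M}{2K}-\alpha|\operatorname{supp}g|.\tag{8}$$

*The cost of varying the level.* Let $\lambda_0=0,\lambda_1,\dots,\lambda_{kL}=(L,\dots,L)$ be the path of unit steps that raises the first coordinate to $L$, then the second, and so on. Write $\wedge$ for the coordinatewise minimum. For a fixed level field $e$, define
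$$y^s_u=x_u^{e(u)\wedge\lambda_s},\qquad \psi_{S,s}(e)=\mathbb E_{A,\xi}\Big[\partial_SW_w(y^s)\prod_{u\in S}(y^{s+1}_u-y^s_u)\Big].$$
This depends only on the restriction of $e$ to $B(a_S,2)$.

Lemma 4.1 and (2) give $\mathbb EW_w(x^f)=0$ for every level $f$. Telescoping (3) then shows that $\sum_{S,s}\psi_{S,s}(e)=\mathbb E_{A,\xi}W_w(y)$, and that this sum is zero for a constant field. Hence
$$\mathbb EW_w(y)=\sum_S\sum_{s<kL}\mathbb E\big[\psi_{S,s}(e)-\psi_{S,s}(\ell)\big].\tag{9}$$

Fix $S$ and $s$, and put $Z=\sum_jZ_j(a_S)$. The corresponding difference in (9) vanishes if $Z=0$.

Let $f=e(a_S)\wedge\lambda_s$. On $B(a_S,2)$, the levels that define $y^s$ and $y^{s+1}$ are at most $f^+$, and lie within $\ell^1$-distance $2Z+1$ of $f$. Replace $w$ by $w^{f^+}$ using Lemma 4.1, and expand
$$\partial_SW_{w^{f^+}}(y^s)=\sum_{S'\supseteq S}\partial_{S'}W_{w^{f^+}}(x^f)\prod_{u\in S'\setminus S}(y^s_u-x^f_u).$$
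By (4), each factor $y^s_u-x^f_u$ or $y^{s+1}_u-y^s_u$ is at most $256^{Z+1}x^f_u(1-x^f_u)$ in absolute value. There are at most $\Delta+1$ factors, so
$$|\psi_{S,s}(e)|\le K^{Z+1}\sum_{S'\supseteq S}m_{S'}\big(e(a_S)\wedge\lambda_s\big).\tag{10}$$
The same bound holds with $\ell$ in place of $e$.

It remains to average (10). The $k$ coordinates of the level construction are independent. In coordinate $j$, either $Z_j=0$ and $e_j(a_S)=\ell_j$, or an event of probability at most $\beta$ occurs. Every possible value of a coordinate of $\ell\wedge\lambda_s$ has probability at least $1/(kL)$. Thus, for $f\le\lambda_s$,
$$\mathbb E\big[K^{Z+1}\mathbf 1\{Z\ge1,\ e(a_S)\wedge\lambda_s=f\}\big]\le K\big((1+KkL\beta)^k-1\big)\,\mathbb P(\ell\wedge\lambda_s=f).\tag{11}$$
This bound also holds with $\ell$ in place of $e(a_S)$.

We have $(1+KkL\beta)^k-1\le2Kk^2L\beta$. At most one coordinate of $\lambda_s$ differs from both 0 and $L$, so
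$$\mathbb P(\ell\wedge\lambda_s=f)\le kL(1-1/k)^{-k}q(f)\le4kL\,q(f).$$
The right side of (11) is therefore at most $8K^2k^3L^2\beta\,q(f)$.

Sum over the two terms in (9), the $kL$ values of $s$, and the at most $K$ subsets $S$ of each $S'$. This gives
$$\mathbb EW_w(y)\le16K^3k^4L^3\beta\,\mathcal M=\frac{\mathcal M}{2K}.$$
Together with (8), the left side of the lemma is at most $\alpha|\operatorname{supp}g|$. The claim follows because $\alpha=\delta\gamma$ and $|w_v|\ge\gamma$. ∎

### D. Choosing the Array Locally

For $1\le j\le k$, *block $j$* consists of the entries $A[i]$ for which the last nonzero coordinate of $i$ is the $j$th. The blocks together make up all of $A$ except $A[0]$.

*Lemma 4.3:* For each $j$ there is a rule that produces block $j$ from $g$ and a random seed, with these properties.

i) The entries at sensor $u$ depend on $g$ only through its restriction to $B(u,R_0-3)$.

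ii) Let the $k$ seeds be independent. For every $g$, $v$ and $a\in\{0,1\}$, some fixed value of $A[0]$ gives $\mathbb E\,\bar r^a_v\le7\delta$ in the ideal process.

*Proof:* We construct the blocks in the order $k,k-1,\dots,1$. Suppose that blocks $j+1,\dots,k$ have been constructed. For an array $A$ indexed by $\mathbb Z_N^j$, let $Q^j_v(g,A)$ be the mean of $\bar r_v$ when $A$ is completed by those blocks. It lies in $[-1,1]^2$ and vanishes if $g_v\equiv0$. Put $\delta_j=\delta+2\delta(k-j)/k$. We maintain two properties.

(a) $Q^j_v(g,A)$ depends only on $g$ in $B(v,R_j)$ and on $A$ in $B(v,3)$.

(b) For every game $g$ and every invariant $A$ indexed by $\mathbb Z_N^j$,
$$\mathbb E\sum_v\langle A_v[0],Q^j_v(g,A)\rangle\le\delta_j\,\mathbb E\sum_{v\in\operatorname{supp}g}|A_v[0]| .$$

For $j=k$, these follow from (7) and Lemma 4.2.

*The minimax step.* Write an array indexed by $\mathbb Z_N^j$ as $(A,Y)$. Here $A$ is the slice $i_j=0$, and $Y$ consists of the other $N-1$ slices, which form block $j$. For $U\subseteq V$, let $g^U$ be the game obtained by setting all gains outside $U$ to zero.

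Consider a zero-sum game in which the maximizer chooses an invariant law $\nu$ of $A$, and the minimizer chooses a law of an independent $Y$. The payoff is
$$\mathbb E\Big[\sum_v\big\langle A_v[0],Q^j_v(g^U,(A,Y))\big\rangle-\delta_j\sum_{v\in\operatorname{supp}g^U}|A_v[0]|\Big].$$
It is bilinear, and both strategy sets are polytopes.

Against $\nu$, the minimizer can draw the $N-1$ slices independently from $\nu$. Then $(A,Y)$ is invariant, so the payoff is nonpositive by (b). By the minimax theorem, a single law of $Y$ makes the payoff nonpositive for every invariant $\nu$. Fix such a law as a function of $g^U$.

*Patching.* To produce block $j$, draw a $t_j$-partition. For each cell $U$, draw $Y^U$ from the law just chosen, and set $Y_v=Y^U_v$ for $v\in U$. Cells have diameter less than $2t_j$. This gives i) for block $j$, and (a) for $j-1$.

If $B(v,R_j)$ lies in the cell $U$, then (a) gives
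$$Q^j_v(g,(A,Y))=Q^j_v(g^U,(A,Y^U)).$$
By Lemma 2.1, the ball fails to lie in one cell with probability at most $\delta/k$. In that case the weighted terms for $v$ differ by at most $2|A_v[0]|$, and both vanish if $v\notin\operatorname{supp}g$. Summing the inequalities for the cells proves (b) for $j-1$.

*A single sensor.* For $j=0$, every fixed weight $w=A[0]$ is invariant. Given $v$ and $a$, let $w_v^a=1$ and let all other coordinates equal $\gamma$. Apply (b) to the game $g^{B(v,R_0)}$. By (a), this truncation does not change $Q^0_v$. Since $\gamma|B(v,R_0)|\le\delta$, the $a$th component of $Q^0_v(g,w)$ is at most
$$3\delta(1+2\delta)+2\delta\le7\delta .\qquad∎$$

### E. Removing the Global Randomness

Call the triple formed by $\ell_j$, the bits $(\xi_{j,s,i})_{s,i}$ and the seed of block $j$ a *seed of type $j$*. The ideal process uses one global seed of each type. Near a boundary of partition $j$, the level $e_j$ equals $L$, so $p^j_L$ is concentrated at 0 and the seed of type $j$ has almost no effect. Different cells can therefore use different seeds.

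*Algorithm 4.1: Activation With Short-Range Correlation:* For slot $n>\max\{R,T\}$, use the game $g=g_{n-R}$. Make all draws afresh in slot $n-T+1$.

1) Draw $k$ independent $t_0$-partitions. Each sensor also draws an independent seed of each type.
2) For each $j$, sensor $u$ adopts the type-$j$ seed of its leader in partition $j$.
3) From its adopted seeds, sensor $u$ computes its own entries of the blocks in Lemma 4.3. It sets $A_u[0]=(1,1)$ and computes $w^f_u$, $e(u)$ and $y_u$ as in Section IV-B.
4) Carry out the local correlation step with these values. The anchor of $S$ supplies the randomness for the priority and the signs of $S$.

*Proof of Theorem 4.1:* An action depends on draws within distance $t_0+L+10=T-1$, and on $g$ within distance $R$. The algorithm is thus admissible, and its joint action is independent of $\mathcal F_{n-T}$. Formula (7) still gives its regrets for the game $g$.

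Fix $v$ and $a$. Couple the algorithm with the ideal process that uses the same partitions, the seeds adopted by $v$, and the value of $A[0]$ from Lemma 4.3. The adopted seeds are independent of each other and of the partitions. This ideal process therefore has $\mathbb E\,\bar r_v^a\le7\delta$. We pass from it to the algorithm in two steps.

First, replace $A_u[0]$ by $(1,1)$ for all $u$. By (6), except with probability $(1/k+\beta)^k\le2^{-k}\le\delta/4$, some $j$ has $\ell_j=0$ and $Z_j(v)=0$. Every level in (7) then has $j$th coordinate at most 2, so the coefficient of $A[0]$ in each weight is at most $16/N$. The expected regret changes by at most
$$\delta/2+16\Lambda/N\le3\delta/4 .$$

Second, let each sensor use its own adopted seeds. Let $J$ be the set of indices $j$ for which partition $j$ splits $B(v,3)$. For $j\notin J$, all sensors of this ball already use the seed of $v$. For $j\in J$, they all have $d_j\le6$, and hence $e_j=L$ in both processes.

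Now replace $p^j_L$ by the point mass at 0 for each $j\in J$. Every surviving index $i$ has $i_j=0$ for all $j\in J$, so it belongs to no block $j\in J$. After this replacement, the weights in (7) are the same in the two processes. By (5), the expected maximal difference between the original weights is at most $2k(\Delta+1)^3N(8/9)^L$. By the choice of $L$, the expected regret changes by at most $\delta/4$.

Every expected regret for the game $g_{n-R}$ is therefore at most $8\delta=4\varepsilon/5$. Passing to $g_n$ adds at most $\rho R$. ∎

## V. CONCLUSION

A network of bounded dimension can stay near correlated equilibrium at every instant of a slowly varying activation game, whatever its size. The range of coordination it needs depends sharply on density. Without a degree bound, the range is of order $D/\varepsilon$ in the worst case, and a regret filter with a locally shared delay attains it. With bounded degree, a range polylogarithmic in $1/\varepsilon$ is enough.

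Three questions remain open. We do not know whether the range must grow at all as $\varepsilon\to0$ when the degree and dimension are fixed. Our bounds on its dependence on the degree, $\sqrt\Delta$ and $C^\Delta$, are far apart. Finally, we do not know whether a filter as inexpensive as Algorithm 2.1 can achieve polylogarithmic range.

## APPENDIX
## PROOF OF LEMMA 3.1

*Products with a path.* A ball of radius $r$ in the product contains the product of an $H$-ball of radius $\lceil r/2\rceil$ and a path ball of radius $\lfloor r/2\rfloor$. A ball of radius $2r$ is contained in the product of the two balls of radius $2r$. The two path balls differ in size by a factor of at most 8. Hence, if $H$ has dimension at most $D_H$, the product has dimension at most $2D_H+3$.

*The case $7\le D<25$.* Take a path with $M=8(4T+1)$ vertices. It has dimension at most 2 and satisfies ii). Its edge expansion is at least $2/M\ge D/(500T)$.

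*The case $D\ge25$.* By [16], there is $h_0\in(0,1]$ such that, for every even $M_0\ge4$, some cubic graph on $M_0$ vertices has edge expansion at least $h_0$. The finitely many small sizes are covered by any connected cubic graphs. Put
$$s=\lfloor(D-23)/2\rfloor\ge D/27,\qquad M_0=2^{s+6},\qquad l=2\lceil T/s\rceil .$$
Form $H$ by replacing each edge of the cubic graph with a path of $l$ edges. Since $l$ is even, $H$ is bipartite. It has $M\ge M_0l$ vertices.

For i), suppose $|U|\le M/2$ and $U$ has $t$ outgoing edges. Choose $U'$ to be $U$ or its complement, so that $U'$ contains at most half of the original vertices. It then contains at most $t/h_0$ of them. At most $t$ of the paths are split by $U'$, and at most $3t/(2h_0)$ lie inside it. Hence
$$|U|\le|U'|\le(l+1)\Big(t+\frac{3t}{2h_0}\Big)\le\frac{4lt}{h_0}.$$
The expansion is thus at least $h_0/(4l)\ge(h_0/432)\min\{1,D/T\}$.

For ii), a ball of radius $2T\le sl$ is covered by fewer than $2^{s+2}$ paths. It has at most $6\cdot2^sl\le M/8$ vertices.

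For iii), a ball of radius $2r$ contains at most $8r+3$ vertices of each of the $3M_0/2$ paths. A ball of radius $r$ contains at least $\min\{M,r+1\}$ vertices. The doubling ratio is therefore at most $12M_0\le2^{s+10}$, and the product has dimension at most $2s+23\le D$.

The lemma holds with $c_0=h_0/500$. ∎
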